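# Simultaneous confidence bands for nearest neighbor forecasts of φ-mixing time series, with no mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multivariate k-nearest neighbor regression estimate for a stationary φ-mixing time series. No mixing rate is assumed, and the errors need not be martingale differences. We require local smoothness, a moment of order greater than two, a bound on joint small-ball probabilities, and a polynomial range for k. We prove that the maximal studentized deviation has the same asymptotic law as under independent Gaussian errors, once $n^\eta$ neighborhoods are removed, for arbitrarily small $\eta>0$. An example shows that some removal is necessary. Under a logarithmic undersmoothing condition, we then build a computable band that has asymptotically exact coverage on a whole cube, with nothing removed.

**Keywords:** Forecast - Multivariate k nearest neighbor regression - φ-mixing - Gaussian approximation - Confidence band.

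**JEL:** C14 - C22 - C53.

## 1 Introduction

A nearest neighbor forecast of an economic indicator averages the values that followed the past states closest to the present one. The present state is random, and the forecaster often wants to compare it with other scenarios. A measure of accuracy should therefore hold at all states at once. This paper provides one.

Given a real time series $(X_t)$, let $Z_t=(X_{t-d+1},\dots,X_t)$ and
$$m(x)=E[X_{t+1}\mid Z_t=x].\tag{1.1}$$
In *Alternative methods for forecasting GDP*, Guégan and Rakotomarolahy (hereafter GR) state that the k-nearest neighbor (k-NN) estimate of $m(x)$ is asymptotically normal at a fixed point $x$. They assume φ-mixing without a rate and make no Markov assumption. We keep this dependence hypothesis.

Two lines of earlier work are relevant. The first concerns nearest neighbors. For independent data, pointwise limit laws are due to Mack (1981), Stute (1984) and Portier (2021), and Bjerve, Doksum and Yandell (1985) give uniform confidence bounds in one dimension. For dependent data, Yakowitz (1987) studies the quadratic error, and Yoshihara (1988) obtains a pointwise normal limit. Gao, Hou and Lin (2026) control the neighbor radii under polynomial and geometric strong mixing.

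The second line concerns simultaneous inference for time series. Kernel and series bands are obtained by Zhao and Wu (2008), Liu and Wu (2010), Li and Liao (2020), Cattaneo, Masini and Underwood (2022), and Luo and Zhou (2026). General Gaussian approximations for maxima are given by Zhang and Wu (2017), Chernozhukov, Chetverikov and Kato (2019), and Chang, Chen and Wu (2021). As far as we know, all these results use martingale difference errors, a quantified decay of the dependence, or both.

We use neither. Under the local regularity, moment and small-ball conditions of Section 2, with $k$ in a polynomial range, we obtain three results.

- A cube contains about $n/k$ disjoint k-NN neighborhoods. Outside $n^\eta$ of them, both the pointwise law and the law of the maximal deviation are asymptotically the same as with independent Gaussian errors.
- The exceptional neighborhoods can really occur. In particular, the theorem of GR does not hold at every point as stated.
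- With slight undersmoothing, a band that widens automatically where needed has exact asymptotic level on the whole cube.

The main observation is that, under φ-mixing, the vector of conditional expectations of all the local sums has a small Euclidean norm. The past can therefore predict only a few of these sums.

Section 2 states the results, and Section 3 describes their use in forecasting. Section 4 concludes. The proofs are in Section 5, and the example is built in the Appendix.

## 2 Theoretical result

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary, and put
$$\varphi(j)=\sup\{|P(B\mid A)-P(B)|:\ A\in\sigma(X_t,t\le0),\ P(A)>0,\ B\in\sigma(X_t,t\ge j)\}.$$
Write $\varepsilon_t=X_{t+1}-m(Z_t)$ and $\sigma^2(x)=E[\varepsilon_0^2\mid Z_0=x]$. We observe $(Z_t,X_{t+1})$ for $1\le t\le n$. We fix a closed cube $D\subset\mathbb R^d$ and a bounded open set $D^+\supset D$.

Let $R(x)$ be the Euclidean distance from $x$ to its $k$-th nearest neighbor among $Z_1,\dots,Z_n$. Let $K$ be Lipschitz on the closed unit ball and zero outside, with $\int K=1$. This covers uniform weights, exponential weights and signed kernels. Set
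$$w_t(x)=\frac{K((Z_t-x)/R(x))}{\sum_{i\le n}K((Z_i-x)/R(x))},\qquad m_n(x)=\sum_t w_t(x)X_{t+1},\qquad \bar m_n(x)=\sum_t w_t(x)m(Z_t).\tag{2.1}$$
With $\|w(x)\|^2=\sum_tw_t(x)^2$, the standard error and the studentized deviation are
$$\hat s_n^2(x)=\frac{\|w(x)\|^2}{k}\sum_{|Z_t-x|\le R(x)}(X_{t+1}-m_n(x))^2,\qquad T_n(x)=\frac{m_n(x)-\bar m_n(x)}{\hat s_n(x)}.\tag{2.2}$$
Under our assumptions, all denominators are positive on $D$ with probability tending to one.

Let $\omega_t$ be independent $N(0,1)$ variables, independent of the data, and put
$$G_n(x)=\frac{\sum_t w_t(x)\omega_t}{\|w(x)\|},\qquad \hat F_n(u)=P\Big(\sup_{x\in D}|G_n(x)|\le u\ \Big|\ \text{data}\Big).\tag{2.3}$$
For fixed $0<\alpha<1$, let $z_n$ be the $(1-\alpha)$ quantile of $\hat F_n$. Finally, let $N=n/k$ and $r=N^{-1/d}$, and let $c_d$ be the volume of the unit ball.

**Theorem 2.1.** *Assume the following.*

*(i) $\varphi(j)\to0$.*

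*(ii) On $D^+$, $Z_0$ has a density $h$, the functions $h,m,\sigma$ are Lipschitz, and $h,\sigma$ are bounded away from zero.*

*(iii) $E[|\varepsilon_0|^s\mid Z_0=x]$ is bounded on $D^+$ for some $s>2$.*

*(iv) There is $C$ such that, for all $j\ge1$ and all balls $A,A'\subset D^+$ with a common radius $\rho$,*
$$E\big[(1+|\varepsilon_0|)(1+|\varepsilon_j|)1_A(Z_0)1_{A'}(Z_j)\big]\le C\rho^{d+\min(j,d)}.$$

*(v) $n^{2/s+\kappa}\le k\le n^{1-\kappa}$ for some $\kappa>0$ and all large $n$.*

*Then for every $\eta>0$ there are deterministic sets $E_n\subset D$, each covered by at most $n^\eta$ balls of radius $r$, such that*
$$\sup_u\Big|P\Big(\sup_{x\in D\setminus E_n}|T_n(x)|\le u\Big)-\hat F_n(u)\Big|\to0\quad\text{in probability},\tag{2.4}$$
$$\sup_{x\in D\setminus E_n}\ \sup_u|P(T_n(x)\le u)-\Phi(u)|\to0.\tag{2.5}$$
*Moreover, in probability, $z_n/\sqrt{2\log N}\to1$, and $k\hat s_n^2(x)\to\sigma^2(x)c_d\int K^2$ uniformly on $D$.*

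*If $\sum_j\varphi(2^j)^{1/2}<\infty$, then $E_n$ can be taken empty.*

The proof is given in Section 5. We make four comments.

1- Relation (2.5) is the counterpart of the normal limit in GR, centered at $\bar m_n$. Relation (2.4) is the main gain. It concerns a maximum over polynomially many neighborhoods, although $\varphi$ may decrease more slowly than any power of $1/\log j$.

2- We only use $E[\varepsilon_t\mid Z_t]=0$, which holds by definition. The embedding dimension need not be the order of a correct model.

3- Conditions (iii) and (iv) are not among those of GR. Condition (iv) holds if the joint density of the distinct coordinates of $(Z_0,Z_j)$, and the conditional mean of $(1+|\varepsilon_0|)(1+|\varepsilon_j|)$ given them, are bounded uniformly in $j$. Such conditions are customary (Masry and Fan, 1997), and they require no decay in $j$.

4- The set $E_n$ has volume $O(n^\eta k/n)$. It cannot be dropped in general, as the next result shows.

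**Proposition 2.1.** *Let $0<Q<1$, $k=\lfloor n^Q\rfloor$, $d=1$ and $D=[-1,1]$, and use uniform weights. There is a stationary series satisfying (i)–(v), with $X_0,X_1$ independent $N(0,1)$, such that along a subsequence*
$$P\big(\sqrt k\,|m_n(0)|>\log n\big)\to1.$$

In this example $m=\bar m_n=0$ and $Em_n(0)=0$. The hypotheses of GR hold for every smoothness order $p$. Taking $Q=2p/(2p+d)$ shows that both their normal limit (2.3) and their quadratic error bound (2.4) fail at $x=0$. The usual band $m_n\pm z_n\hat s_n$ also has coverage tending to zero along the subsequence.

The set $E_n$ is unknown, but we do not need to locate it. Cut $\{1,\dots,n\}$ into $b_n=\lceil\log N\rceil$ consecutive intervals $I_b$ whose lengths differ by at most one. In the spirit of batch means, define
$$H_n(x)=\sum_{b=1}^{b_n}\Big|\sum_{t\in I_b}w_t(x)\,(X_{t+1}-m_n(x))\Big|.\tag{2.6}$$

**Corollary 2.1.** *Assume (i)–(v). Let $m$ and $h$ be $p$ times continuously differentiable on $D^+$, with $p\ge1$, and let the moments of $K$ of orders $1,\dots,p-1$ vanish. Suppose that $k=o(n^Q(\log n)^{Q-1})$, where $Q=2p/(2p+d)$. Then, for any fixed $0<\delta\le1/200$,*
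$$P\Big(|m_n(x)-m(x)|\le\max\{z_n\hat s_n(x),\ \delta H_n(x)\}\ \text{ for all }x\in D\Big)\to1-\alpha.\tag{2.7}$$
*For each $\eta>0$, with probability tending to one, the maximum in (2.7) equals $z_n\hat s_n(x)$ outside at most $n^\eta$ deterministic balls of radius $r$.*

For instance, if $Q>2/s$, we may take $k=\lfloor n^Q/\log n\rfloor$. Outside the exceptional balls, the half-width then has order $n^{-p/(2p+d)}\log n$.

## 3 Forecasting economic indicators

For an indicator satisfying the hypotheses of Corollary 2.1, the band is computed as follows.

1. Embed the series in $\mathbb R^d$, and compute $m_n$, $\hat s_n$ and $H_n$.
2. Keep the weights fixed, and simulate (2.3) to obtain $z_n$.
3. Report $m_n(x)\pm\max\{z_n\hat s_n(x),\delta H_n(x)\}$.

No mixing coefficient or long-run covariance has to be estimated. Because the band is simultaneous, it can be read at any state in $D$ chosen from the data. In particular, the probability that the last observed state $Z_{n+1}$ lies in $D$ while $m(Z_{n+1})$ falls outside the band is at most $\alpha+o(1)$.

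The band concerns the conditional mean, not the future observation. Its guarantee is asymptotic. We have not optimized the constant $1/200$, and we make no claim for samples as short as the euro area series used by GR.

## 4 Conclusion

Under conditions (ii)–(v), φ-mixing without a rate affects the limit theory of the k-NN estimate in only a few neighborhoods. There it can invalidate the usual interval and the usual band. With undersmoothing, the statistic (2.6) restores exact simultaneous coverage and leaves the width unchanged elsewhere.

We have not treated data-driven choices of $k$ and $d$, or the finite-sample choice of $\delta$.

## 5 Proofs of Theorem 2.1 and Corollary 2.1

Put $\xi_t=(Z_t,\varepsilon_t)$ and $\mathcal F_t=\sigma(X_i,i\le t+1)$. We shift the argument of $\varphi$ by $d$, so that $\varphi(j)$ bounds the coefficient between $\mathcal F_t$ and $\sigma(\xi_i,i\ge t+j)$. We use two standard facts about variables measurable with respect to these two σ-fields (Bradley, 2005). Their joint law is within $\varphi(j)$ of the product law in total variation, and their correlation is at most $2\varphi(j)^{1/2}$ in absolute value.

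We fix a small $\gamma\in(0,\kappa/100]$ with $17\gamma\le\eta$, and we take $n$ large. Constants $C$ do not depend on $\gamma$, while exponents $c>0$ may. The symbol $\Lambda$ denotes a deterministic factor $n^{o(1)}$. All three may change from line to line. We write "w.h.p." for "with probability tending to one". Set
$$S_L(g)=\sum_{t=1}^L\big(g(\xi_t)-Eg(\xi_0)\big),\qquad v_L(g)=\max_{l\le L}\|S_l(g)\|_2.$$

The first lemma adapts arguments of Peligrad (1985) and Ibragimov (1975). It applies to any stationary sequence whose coefficients are at most $\varphi$.

**Lemma 5.1.** *(a) Let $Y_t=g_t(\xi_t)$ satisfy $|Y_t|\le a$ and $\|Y_i+\dots+Y_j\|_2\le v$ for $1\le i\le j\le L$. Put $Y^*=\max_{l\le L}|Y_1+\dots+Y_l|$. Then almost surely*
$$E\big[\exp\{Y^*/(16v+Ca)\}\mid\mathcal F_0\big]\le e.$$

*(b) For every $\beta>0$ and all integers $b,L\ge1$, we have $v_{bL}(g)\le C_\beta b^{1/2+\beta}v_L(g)$.*

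**Proof.** (a) Fix $q$ with $\varphi(q)\le1/16$. Consider the partial sums from any starting index, and let $\tau$ be the first time their modulus exceeds $8v+qa$. Given $\mathcal F_\tau$, the terms from $\tau+q$ to $L$ have a sum of modulus at most $4v$ with probability at least $7/8$. In that case the complete sum exceeds $4v$ in modulus. Chebyshev's inequality therefore gives $P(\tau\le L)\le1/14$.

Discarding the first $q-1$ terms after time $i$, we deduce
$$P\Big(\max_{i<l\le L}|Y_{i+1}+\dots+Y_l|>8v+2qa\ \Big|\ \mathcal F_i\Big)\le\tfrac1{14}+\tfrac1{16}<\tfrac14 .$$
Let $\Delta=8v+(2q+1)a$. Apply this bound at the first passage times over $\Delta,2\Delta,\dots$, where the overshoot is at most $a$. We get $P(Y^*>j\Delta\mid\mathcal F_0)\le4^{-j}$. Hence $E[e^{Y^*/(2\Delta)}\mid\mathcal F_0]\le\sum_{j\ge1}3\cdot4^{-j}e^{j/2}<e$.

(b) For any $q$, removing $q$ terms after time $L$ gives $v_{2L}\le(2+4\varphi(q)^{1/2})^{1/2}v_L+qv_1$. Choose $q$ so that the factor of $v_L$ is at most $2^{1/2+\beta}$. Then iterate, using $v_1\le v_L$. ∎

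For $|g|\le a$ and $L\le n$, part (b) gives $v_L(g)\le\Lambda\sqrt L\|g\|_2$. Part (a) and Jensen's inequality then give
$$|E[S_L(g)\mid\mathcal F_0]|\le\Lambda(\sqrt L\|g\|_2+a)\quad\text{a.s.}\tag{5.1}$$
Also, except with probability $e^{1-(\log n)^2}$,
$$\max_{l\le L}|S_l(g)|\le\Lambda(\sqrt L\|g\|_2+a).\tag{5.2}$$

The bound (5.2) holds w.h.p. simultaneously over any class covered by $n^{O(1)}$ brackets $[g^-,g^+]$ with $|g^\pm|\le Ca$ and $E(g^+-g^-)\le a/n$. Indeed, $S_l(g^-)-a\le S_l(g)\le S_l(g^+)+a$ and $\|g^\pm-g\|_2\le Ca/\sqrt n$.

Write $K_{x,\rho}(z)=K((z-x)/\rho)$. Every class used below, indexed by $x\in D$ and $\rho\asymp r$, has such brackets. To see this, take a net of mesh $rn^{-2}$ in $(x,\rho)$. Within one mesh the functions change by $O(an^{-2})$, except on a spherical shell of probability $O(n^{-2})$.

### Reduction to a grid

Partition $D$ into congruent cubes of side between $rn^{-\gamma/d}/2$ and $rn^{-\gamma/d}$. Let $\mathcal X$ be the set of their centers, so that $|\mathcal X|\le CNn^\gamma$. Write $x'$ for the center of the cube containing $x$. Define
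$$\rho_x=(c_dh(x)N)^{-1/d},\qquad K_x=K_{x,\rho_x}(Z),\qquad \varepsilon^{A}=\varepsilon1_{|\varepsilon|\le A}-E[\varepsilon1_{|\varepsilon|\le A}\mid Z].$$
With $A_0=n^\gamma$, put for $x,y\in\mathcal X$
$$g_x=\frac{\varepsilon^{A_0}K_x}{\|\varepsilon^{A_0}K_x\|_2},\qquad \Sigma_{xy}=\frac{E[K_xK_y]}{\|K_x\|_2\|K_y\|_2}.$$
By (ii) and (iii),
$$Eg_x=0,\qquad \|g_x\|_2=1,\qquad |g_x|\le Cn^\gamma\sqrt N,\qquad Eg_xg_y=\Sigma_{xy}+O(n^{-c}).\tag{5.3}$$
At any point, at most $Cn^\gamma$ of the functions $g_x$ are nonzero. Let $U_b(x)=\sum_{t\in I_b}g_x(\xi_t)$, and let $\bar U(x)$ be the average of these $b_n$ sums.

**Lemma 5.2.** *W.h.p., uniformly in $x\in D$, we have $k\hat s_n^2(x)=\sigma^2(x)c_d\int K^2+O(n^{-c})$ and*
$$T_n(x)=\frac{S_n(g_{x'})}{\sqrt n}+O(n^{-c}),\qquad \frac{H_n(x)}{\hat s_n(x)}=\frac1{\sqrt n}\sum_b|U_b(x')-\bar U(x')|+O(n^{-c}).$$
*Under the assumptions of Corollary 2.1, also $\sup_D|\bar m_n-m|/\hat s_n=o_P((\log n)^{-1/2})$.*

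**Proof.** *The design.* By (5.2), a ball with center $x$ and radius $\rho\asymp r$ contains $k(\rho/\rho_x)^d(1+O(n^{-c}))$ observations. Thus $R(x)/\rho_x=1+O(n^{-c})$. In the same way, with relative errors $O(n^{-c})$,
$$\sum_tK_{x,R(x)}(Z_t)\sim \frac k{c_d},\qquad \sum_tK_{x,R(x)}(Z_t)^2\sim\frac k{c_d}\int K^2.$$
Uniformly in $l\le n$, (5.2) also gives
$$\sum_{t\le l}w_t(x)=\frac ln+O\Big(\frac\Lambda{\sqrt k}\Big),\qquad \sum_{t\le l}w_t(x)(m(Z_t)-m(x))=\frac ln\beta(x)+O\Big(\frac{\Lambda r}{\sqrt k}\Big).\tag{5.4}$$
Here $\beta(x)=n\int(m-m(x))K_{x,R(x)}h\big/\sum_tK_{x,R(x)}(Z_t)$, which is $O(r)$.

*The errors.* Let $A_1=n^{1/s+\kappa/4}$, so that $A_1\le\sqrt k\,n^{-\kappa/4}$. W.h.p., $|\varepsilon_t|\le A_1$ for all $t\le n$ with $Z_t\in D^+$. We make three replacements in $\sum_{t\le l}K_{x,R(x)}(Z_t)\varepsilon_t$.

- Replacing $\varepsilon$ by $\varepsilon^{A_1}$ costs at most $CkA_1^{1-s}\le Ck/\sqrt n$.
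- Replacing $\varepsilon^{A_1}$ by $\varepsilon^{A_0}$ costs at most $\Lambda(\sqrt kA_0^{1-s/2}+A_1)$, by (5.2).
- Replacing $K_{x,R(x)}$ by $K_{x'}$ costs at most $\Lambda(\sqrt k\,n^{-c}+A_0)$, by (5.2). Indeed, $\|K_{x,\rho}-K_{x'}\|_2\le N^{-1/2}n^{-c}$ when $\rho/\rho_x$ is polynomially close to one.

In the last two steps the functions are centered for each fixed $(x,\rho)$. Each cost is $O(\sqrt k\,n^{-c})$. Since $\max_l|S_l(g_{x'})|\le\Lambda\sqrt n$, we also get $|m_n(x)-m(x)|\le Cr+\Lambda/\sqrt k$.

*The standard error.* Apply (5.2) to $\varepsilon^21_{|\varepsilon|\le A_1}1_{|Z-x|\le\rho}$, whose $L^2$ norm is at most $CA_1N^{-1/2}$. It shows that the average of $\varepsilon_t^2$ over the neighbors is $\sigma^2(x)+O(n^{-c})$. The residuals of the neighbors differ from the $\varepsilon_t$ by $O(n^{-c})$. This proves the formula for $\hat s_n$, and hence
$$\frac1{\hat s_n(x)}\sum_{t\le l}w_t(x)\varepsilon_t=\frac{S_l(g_{x'})}{\sqrt n}+O(n^{-c}).\tag{5.5}$$

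Taking $l=n$ gives the claim for $T_n$. By (5.4), the $b$-th inner sum in (2.6) equals
$$\sum_{t\in I_b}w_t\varepsilon_t-\frac{|I_b|}n\sum_{t\le n}w_t\varepsilon_t+O\Big(\frac{\Lambda r}{\sqrt k}+\frac\Lambda k\Big),$$
so (5.5) gives the claim for $H_n$. Under the assumptions of the corollary, Taylor's formula gives $\beta(x)=O(r^p)$, and the condition on $k$ says that $r^p\sqrt{k\log n}\to0$. ∎

### A Gaussian approximation

Let $\Gamma\sim N(0,\Sigma)$. Its coordinates have unit variance, so Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) gives, for nonempty $\mathcal A\subset\mathcal X$ and $t>0$,
$$\sup_uP\Big(u<\max_{\mathcal A}|\Gamma_x|\le u+t\Big)\le Ct\sqrt{\log n}.\tag{5.6}$$
The next lemma is Lindeberg's method with a smooth maximum, as in Chernozhukov, Chetverikov and Kato (2013) and Belloni and Oliveira (2018).

**Lemma 5.3.** *Let $M=Y_1+\dots+Y_J$ be a sum of martingale differences in $\mathbb R^{\mathcal X}$ for a filtration $(\mathcal G_j)$. Suppose that $J\tau^3\le n^{-c}$ and that, almost surely for all $j,x,y$,*
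$$E[e^{|Y_{j,x}|/\tau}\mid\mathcal G_{j-1}]\le C,\qquad \big|JE[Y_{j,x}Y_{j,y}\mid\mathcal G_{j-1}]-\Sigma_{xy}\big|\le n^{-c}.$$
*Then the Kolmogorov distance between $\max_{\mathcal A}|M_x|$ and $\max_{\mathcal A}|\Gamma_x|$ tends to zero, uniformly in $\mathcal A$. The same holds for $M_x$ and $\Gamma_x$, uniformly in $x$.*

**Proof.** Put $\beta=(\log n)^3$ and $F(y)=\beta^{-1}\log\sum_{x\in\mathcal A}(e^{\beta y_x}+e^{-\beta y_x})$. Then $0\le F(y)-\max_{\mathcal A}|y_x|\le1/\log n$. Let $f(y)=\chi((F(y)-u)\log n)$, where $\chi$ is smooth and decreases from 1 to 0 on $[0,1]$. The absolute values of all second and third partial derivatives of $f$ sum to at most $(\log n)^C$.

Replace $Y_J,Y_{J-1},\dots,Y_1$ in turn by independent $N(0,\Sigma/J)$ vectors. At step $j$, expand $f$ around the sum of $Y_1,\dots,Y_{j-1}$ and the Gaussian vectors already inserted. The first-order terms have mean zero. The second-order terms contribute at most $(\log n)^Cn^{-c}$ in total. Since $E\max_x|Y_{j,x}|^3\le C(\tau\log n)^3$ and $1/J\le C\tau^2$, the remainders contribute at most $(\log n)^CJ\tau^3$.

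Now (5.6) removes the smoothing. For a single coordinate, use $F(y)=y_x$. ∎

### The past predicts few local sums

Let $\ell=\lfloor Nn^{-\gamma}\rfloor$. By (iv), $|Eg_x(\xi_0)g_y(\xi_j)|\le Cr^{\min(j,d)}$. These bounds sum to $O(r+\ell/N)$ over $1\le j\le\ell$. Therefore
$$E[S_l(g_x)S_l(g_y)]=l\,(\Sigma_{xy}+O(n^{-c})),\qquad l\le\ell.\tag{5.7}$$
To treat longer stretches, define
$$\pi_L(x)=\|E[S_L(g_x)\mid\mathcal F_0]\|_2,\qquad \Pi(x)=\sum_{j\ge0:\ 2^j\ell\le n}\frac{\pi_{2^j\ell}(x)}{\sqrt{2^j\ell}}.$$
Call $x\in\mathcal X$ *good* if $\Pi(x)\le n^{-6\gamma}$, and *bad* otherwise. Let $E_n$ be the union of the cubes with bad centers.

Let $\zeta_b$ be independent fair signs, independent of the series. Define vectors indexed by $\mathcal X$:
$$V_{b,x}=\sum_{(b-1)\ell<t\le b\ell}g_x(\xi_t),\qquad \mu_b=E[V_b\mid\mathcal F_{(b-1)\ell}],\qquad \tilde V_b=V_b-\mu_b+\zeta_b\mu_b.$$
The $\tilde V_b$ are martingale differences for $\mathcal H_b=\mathcal F_{b\ell}\vee\sigma(\zeta_1,\dots,\zeta_b)$. The term $\zeta_b\mu_b$ ensures that
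$$E[\tilde V_b\tilde V_b^\top\mid\mathcal H_{b-1}]=E[V_bV_b^\top\mid\mathcal F_{(b-1)\ell}].\tag{5.8}$$

**Lemma 5.4.** *(a) There are at most $n^{17\gamma}$ bad points.*

*(b) For all $x\in\mathcal X$, $b\ell\le n$ and $l\le n$,*
$$\Big\|\sum_{i\le b}(V_{i,x}-\tilde V_{i,x})\Big\|_2\le C\Pi(x)\sqrt{b\ell},\qquad v_l(g_x)\le\big(\tfrac32+C\Pi(x)\big)\sqrt l.$$

**Proof.** (a) Let $g=\sum_xa_xg_x$ with $\sum_xa_x^2=1$. By (5.3), the bound on overlaps and the Cauchy–Schwarz inequality,
$$\|g\|_2^2\le Cn^\gamma,\qquad \|g\|_\infty^2\le Cn^{3\gamma}N\le Cn^{4\gamma}\ell.$$
For $\ell\le L\le n$, (5.1) thus gives $E[S_L(g)\mid\mathcal F_0]^2\le\Lambda n^{4\gamma}L$.

This bound holds almost surely, so we may take the supremum over a countable dense set of unit vectors $(a_x)$. We obtain
$$\sum_{x\in\mathcal X}E[S_L(g_x)\mid\mathcal F_0]^2\le\Lambda n^{4\gamma}L\quad\text{a.s.}$$
Take expectations and sum over the $O(\log n)$ scales. This gives $\sum_x\Pi(x)^2\le\Lambda n^{4\gamma}$, so at most $\Lambda n^{16\gamma}$ points are bad.

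(b) Put $t_b=\|\mu_{1,x}+\dots+\mu_{b,x}\|_2$. We use the dyadic recursion of Peligrad and Utev (2005). Conditioning the cross term on $\mathcal F_{b\ell}$ gives $t_{2b}^2\le2t_b^2+2t_b\pi_{b\ell}(x)$. Hence
$$\frac{t_{2b}}{\sqrt{2b}}\le\frac{t_b}{\sqrt b}+\frac{\pi_{b\ell}(x)}{2\sqrt b}.$$
Since $t_1=\pi_\ell(x)$, we get $t_b\le C\Pi(x)\sqrt{b\ell}$ for powers of two, and then for every $b$ by binary expansion. Also $\|\sum_{i\le b}\zeta_i\mu_{i,x}\|_2=\sqrt b\,\pi_\ell(x)$. This proves the first bound.

By (5.7) and (5.8), $\|\sum_{i\le b}\tilde V_{i,x}\|_2=(1+o(1))\sqrt{b\ell}$. Add the last incomplete block using (5.7). Since $\sqrt{b\ell}+\sqrt{l-b\ell}\le\sqrt{2l}$, the second bound follows. ∎

In particular, good points satisfy $v_l(g_x)\le2\sqrt l$ for all $l\le n$. Any point with this property satisfies
$$E\exp\big(\lambda|S_l(g_x)|/\sqrt n\big)\le\exp(1+1200\lambda^2l/n),\qquad l\le n,\quad 0<\lambda\le\log n.\tag{5.9}$$
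To see this, split the sum into $\lceil1200\lambda^2l/n\rceil$ nearly equal pieces. For each piece, the scale $16v+Ca$ of Lemma 5.1(a) is at most $\sqrt n/\lambda$. Applying that lemma to the pieces in turn gives (5.9).

### Proof of Theorem 2.1

**1. The critical value.** At least $N/C$ good points have kernels with disjoint supports, and their coordinates $\Gamma_x$ are independent. Together with union bounds, this gives w.h.p.
$$\sqrt{2\log N}-1\le\max_{\rm good}|\Gamma_x|\le\sqrt{2\log N+4\gamma\log n},\qquad \max_{\rm bad}|\Gamma_x|\le6\sqrt{\gamma\log n}.\tag{5.10}$$
As $\gamma\log n\le(\log N)/100$, the maximum over $\mathcal X$ is attained at a good point w.h.p.

Put $\tilde G_x=\sum_t\omega_tK_{x,\rho_x}(Z_t)/(\sqrt n\|K_x\|_2)$. The sequence $(Z_t,\omega_t)$ has coefficients at most $\varphi$. The replacements in Lemma 5.2, made with $\omega$ in place of $\varepsilon$, show that w.h.p. $G_n(x)$ and $\tilde G_{x'}$ are uniformly within $n^{-c}$ of the same truncated sum.

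Given the data, $\tilde G$ is Gaussian. By (5.2), its covariance is $\Sigma+O(n^{-c})$ entrywise w.h.p. Represent it as a sum of $n$ independent identically distributed Gaussian vectors, and apply Lemma 5.3 with $\tau=n^{-1/2}$. With (5.6) and (5.10), this gives
$$\sup_u\Big|\hat F_n(u)-P\Big(\max_{\rm good}|\Gamma_x|\le u\Big)\Big|\to0\quad\text{in probability}.\tag{5.11}$$
Since $\hat F_n$ does not depend on $\gamma$, and $\gamma$ can be arbitrarily small, we get $z_n/\sqrt{2\log N}\to1$.

**2. A fixed number of independent stretches.** Let
$$B=\lceil10^4/\gamma\rceil,\qquad \nu=\lceil n^{8\gamma}\rceil,\qquad J_0=\lfloor n/(B\nu\ell)\rfloor-1.$$
Place in $\{1,\dots,n\}$ a total of $B$ stretches of length $J_0\nu\ell$, separated by gaps of length $\nu\ell$. The omitted times form $B$ intervals of length at most $(B+1)\nu\ell$. By (5.2), they contribute $O(n^{-c})$ to all the $S_n(g_x)/\sqrt n$ w.h.p.

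Making the stretches independent costs at most $B\varphi(\nu\ell)$ in total variation. This tends to zero without any mixing rate, because $B$ is fixed.

We therefore take $B$ independent copies of the whole series and of the signs. In copy $i$, set
$$W^i=n^{-1/2}\sum_{b\le J_0\nu}V_b,\qquad M^i=n^{-1/2}\sum_{b\le J_0\nu}\tilde V_b.$$
It remains to study $W=\sum_iW^i$, which we compare with $M=\sum_iM^i$.

**3. The martingale is asymptotically Gaussian.** Group the terms of each $M^i$ by $\nu$. Then $M$ is a sum of $J=BJ_0\le k$ martingale differences $Y_j$.

By Lemma 5.1(a), (5.3) and (5.7), we have $E[e^{|V_{b,x}|/a_n}\mid\mathcal F_{(b-1)\ell}]\le e$ with $a_n=Cn^\gamma\sqrt N$. Hence $|\mu_{b,x}|\le a_n$. By convexity, the exponential moment condition of Lemma 5.3 holds with $\tau=\nu a_n/\sqrt n$. Moreover $J\tau^3\le Cn^{27\gamma}k^{-1/2}\le n^{-c}$.

To check the covariances, clip each $V_{b,x}$ at $\pm a_n(\log n)^2$. This changes the conditional mean of $V_{b,x}V_{b,y}$ by less than any negative power of $n$. Apply (5.1) to the clipped product, viewed as a function of the stationary sequence of blocks. Almost surely,
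$$\Big|E\Big[\sum_{b\le\nu}V_{b,x}V_{b,y}\ \Big|\ \mathcal F_0\Big]-\nu E[V_{1,x}V_{1,y}]\Big|\le\Lambda\sqrt\nu\,a_n^2\le\Lambda n^{-\gamma}\nu\ell.$$
Together with (5.7), (5.8) and $J\nu\ell/n=1+O(n^{-c})$, this gives the covariance condition. Thus Lemma 5.3 applies to $M$.

The same estimates show that, for $|\lambda|\tau\le1/2$,
$$E[e^{\lambda Y_{j,x}}\mid\mathcal G_{j-1}]\le1+\frac{\lambda^2(1+n^{-c})}{2J}+C|\lambda|^3\tau^3.$$
Consequently,
$$Ee^{\lambda M^i_x}\le2e^{\lambda^2/(2B)},\qquad|\lambda|\le\log n.\tag{5.12}$$

**4. The remainder does not affect the maximum.** Our bounds do not make $W_x-M_x$ uniformly small. We show instead that it is small wherever $W_x$ or $M_x$ is large.

Let $u=\sqrt{2(\log N-\gamma\log n)}$ and fix a good $x$. By Lemma 5.4(b), the event $\Omega^i=\{|W^i_x-M^i_x|>n^{-\gamma}\}$ has probability at most $Cn^{-10\gamma}$.

Let $(\Theta^i)_{i\le B}$ be one of the four families $(W^i_x)$, $(-W^i_x)$, $(M^i_x)$, $(-M^i_x)$. By (5.9) or (5.12),
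$$Ee^{2u\Theta^i}\le\exp(1+4800u^2/B)\le Cn^\gamma.$$
The Cauchy–Schwarz inequality gives $E[e^{u\Theta^i}1_{\Omega^i}]\le n^{-4\gamma}$. Using (5.12) on the complement of $\Omega^i$, we also get $Ee^{u\Theta^i}\le3e^{u^2/(2B)}$. The copies are independent, so
$$P\Big(\sum_i\Theta^i>u,\ \bigcup_i\Omega^i\Big)\le e^{-u^2}\,Bn^{-4\gamma}\,3^Be^{u^2/2}=\frac{B3^Bn^{-3\gamma}}N.$$

There are at most $CNn^\gamma$ good points, so the sum of these probabilities tends to zero. Thus w.h.p. every good $x$ satisfies
$$|W_x-M_x|\le Bn^{-\gamma}\qquad\text{or}\qquad\max(|W_x|,|M_x|)\le u.$$
By Step 3 and (5.10), $\max_{\rm good}|M_x|>u+1$ w.h.p. It follows that $\max_{\rm good}|W_x|$ and $\max_{\rm good}|M_x|$ differ by at most $Bn^{-\gamma}$ w.h.p. Lemma 5.2, Steps 2 and 3, and (5.6) now give
$$\sup_t\Big|P\Big(\sup_{D\setminus E_n}|T_n|\le t\Big)-P\Big(\max_{\rm good}|\Gamma_x|\le t\Big)\Big|\to0.\tag{5.13}$$

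With (5.11), this proves (2.4). Relation (2.5) follows from Step 3 and the bound $\|W_x-M_x\|_2\le CB\,\Pi(x)$. Lemma 5.4(a) gives the size of $E_n$, and Lemma 5.2 gives the limit of $k\hat s_n^2$.

**5. The case $\sum_j\varphi(2^j)^{1/2}<\infty$.** Removing the first $q=\lfloor\sqrt L\rfloor$ terms gives $\pi_L(x)\le v_q(g_x)+2\varphi(q)^{1/2}v_L(g_x)$. By Lemma 5.4(b),
$$\Pi(x)\le\big(\tfrac32+C\Pi(x)\big)\sum_{j\ge0}\Big((2^j\ell)^{-1/4}+2\varphi\big(\lfloor\sqrt{2^j\ell}\rfloor\big)^{1/2}\Big).$$
The series tends to zero, so $\max_{\mathcal X}\Pi(x)\to0$. Hence (2.5) holds on all of $D$, and (5.9) holds at the bad points too.

Taking $\lambda=\sqrt{\gamma\log n}$ in (5.9), we get $\max_{\rm bad}|S_n(g_x)|/\sqrt n\le1300\sqrt{\gamma\log n}$ w.h.p. For small $\gamma$ this is below $u-1$. The bad cubes therefore do not affect the supremum. ∎

### Proof of Corollary 2.1

Put $L=\lfloor n/b_n\rfloor$. Note that $\|g_x\|_\infty\le\sqrt L\,n^{-c}$.

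**1. The band is not widened outside $E_n$.** For a good $x$, Lemma 5.1(a) applied to the intervals $I_b$ in turn gives $E\exp(\sum_b|U_b(x)|/(33\sqrt L))\le e^{b_n}$. Thus $\sum_b|U_b(x)|\le99b_n\sqrt L$, except with probability $N^{-2}$. By a union bound and Lemma 5.2, w.h.p. on $D\setminus E_n$,
$$\delta H_n/\hat s_n\le198\,\delta\sqrt{b_n}+o(1)<z_n.$$
This proves the last assertion of the corollary.

By (5.11), $z_n$ lies w.h.p. between two deterministic quantiles of $\max_{\rm good}|\Gamma_x|$ of levels $1-\alpha\pm o(1)$. The bias is negligible by Lemma 5.2 and (5.6). By (5.13), the coverage on $D\setminus E_n$ therefore tends to $1-\alpha$. It remains to show that the band covers $m$ on $E_n$ w.h.p.

**2. An upper bound at a bad point.** Fix a bad $x$, and put $v=v_L(g_x)$. For fixed $\theta\in(0,1)$, split $\{1,\dots,n\}$ into $\lceil\theta b_n\rceil$ intervals of length at most $\lceil2/\theta\rceil L$. By Lemma 5.1(b), sums within these intervals have norm at most $C\theta^{-3/4}v$. Lemma 5.1(a) and Markov's inequality give
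$$|S_n(g_x)|\le C_1\theta^{1/4}b_nv+o(\sqrt n),\tag{5.14}$$
except with probability $N^{-\theta}$. Here $C_1$ depends only on $\varphi$.

**3. A lower bound when $v>\sqrt L$.** Choose $l\le L$ with $\|S_l(g_x)\|_2=v$, and fix $q$ with $\varphi(q)\le1/16$. Split $U_b-U_{b+1}$ into its first $l$ terms, the next $q$ terms, and the rest. The first and last parts have correlation at most $1/2$ in absolute value. Hence
$$\|U_b-U_{b+1}\|_2\ge\tfrac{\sqrt3}2v-q\ge v/2.$$
Lemma 5.1(a) gives $\|U_b-U_{b+1}\|_4\le Cv$. By the Paley–Zygmund inequality, $P(|U_b-U_{b+1}|\ge v/4)\ge2p_0$ for a constant $p_0>0$.

Take $b=1,4,7,\dots$, so that successive pairs are at least $L$ time steps apart. Given the earlier pairs, each of these events has probability at least $2p_0-\varphi(L)\ge p_0$. The number that occur thus dominates a binomial variable with parameters $\lfloor b_n/3\rfloor$ and $p_0$. By Hoeffding's inequality, there is $c_1>0$, independent of $\gamma$, such that
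$$\sum_b|U_b(x)-\bar U(x)|\ge c_1b_nv,\tag{5.15}$$
except with probability $N^{-c_1}$.

**4. Coverage on $E_n$.** The band does not depend on $\theta$ or $\gamma$. Choose $\theta$ with $C_1\theta^{1/4}\le\frac12\min(1,\delta c_1)$, and then $\gamma$ with $17\gamma<\kappa\min(\theta,c_1)$. Since there are at most $n^{17\gamma}$ bad points, w.h.p. (5.14) holds at all of them, and (5.15) holds at all those with $v>\sqrt L$.

If $v\le\sqrt L$, (5.14) gives $|S_n(g_x)|/\sqrt n\le\frac12\sqrt{b_n}+o(1)$. Otherwise we compare (5.14) with (5.15). In both cases Lemma 5.2 yields, w.h.p. and uniformly on $E_n$,
$$|T_n|\le\tfrac12\max\{z_n,\ \delta H_n/\hat s_n\}+o(1).$$
The standardized bias is $o_P(1)$, so the band covers $m$ on $E_n$ w.h.p. ∎

## 6 Appendix: proof of Proposition 2.1

We superpose independent, almost memoryless components, a familiar scheme for mixing counterexamples (see Bradley, 2007). The notation is local to this section.

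### 6.1 A sign process with large sums

Fix an integer $J$ and a small $\theta>0$ with $\theta^2J\le1$. Attach independent marks $\lambda_t$ to the boundaries between $t$ and $t+1$, with $P(\lambda_t\ge j)=2^{-j}$. The boundaries with mark at least $j$ cut $\mathbb Z$ into *$j$-blocks*. A typical $(j+1)$-block consists of $\nu$ consecutive $j$-blocks, where $P(\nu=i)=2^{-i}$.

Given the marks, we define the law of the signs recursively. A 0-block carries one fair sign. Let $\beta_j^2$ be the variance of the sum of the signs in a typical $j$-block, averaged over the marks. Let $\psi(y)=\max(-1,\min(y,1))$. On a $(j+1)$-block whose sub-blocks have sums $V_1,\dots,V_\nu$, use the density
$$\prod_{i<\nu}\big(1+\theta\,\psi(V_i/\beta_j)\,\psi(V_{i+1}/\beta_j)\big)\tag{6.1}$$
with respect to the product of the laws of the sub-blocks.

Every block law is invariant under a global change of sign, and $\psi$ is odd. So (6.1) is a probability density that preserves the marginals. Different $J$-blocks are independent given the marks. This defines a stationary sequence of fair signs.

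*Growth of the variance.* Let $Y=V_1/\beta_j$ and $\kappa_j=EY^4$. Expanding (6.1) shows that $EV_aV_b\ge0$ and $EV_aV_{a+1}=\theta\beta_j^2(EY\psi(Y))^2$. Hence
$$\beta_{j+1}^2\ge2\beta_j^2\big(1+\theta(EY\psi(Y))^2\big).$$
The density is at most $(1+\theta)^{\nu-1}$, while $E\nu=2$ and $3E\nu(\nu-1)=12$. For small $\theta$, it follows that $\beta_{j+1}^2\le2.5\beta_j^2$ and $\kappa_{j+1}\le(2.5\kappa_j+15)/4$. Thus $\kappa_j\le10$ for all $j$.

The Cauchy–Schwarz inequality now gives $1\le E[Y\psi(Y)]\,E\max(Y^2,|Y|^3)\le5E[Y\psi(Y)]$. Therefore
$$\beta_J^2\ge2^J(1+\theta/25)^J.\tag{6.2}$$

**Lemma 6.1.** *Let $g\ge0$. Given the signs at times $t\le0$, the law of the signs at times $t>g$ is almost surely within*
$$C\min\{\theta\sqrt J,\ \exp(-cg2^{-J})\}$$
*of its unconditional law in total variation. The constants are absolute.*

**Proof.** Condition also on the marks $\lambda_t$, $t<0$. For $j<J$, let *piece $j$* consist of the $j$-blocks that lie entirely to the right of 0 inside the $(j+1)$-block containing 0. Let $W_j$ be the sum of its signs.

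Let $P_0$ be the law of the future obtained from independent marks by keeping only those factors in (6.1) whose two blocks lie to the right of 0. This law does not depend on the past. Under $P_0$ the pieces are independent. Piece $j$ is either empty or distributed as a typical $(j+1)$-block, so $E_0W_j^2\le C\beta_j^2$.

The true conditional law has density $e^\Psi/E_0e^\Psi$ with respect to $P_0$. Here $\Psi$ is the sum, over $j<J$, of the logarithms of the at most two factors involving the $j$-block containing 0. The sum of the signs in that block is a constant determined by the past plus $\sum_{i<j}W_i$.

Since $\beta_j\ge2^{(j-i)/2}\beta_i$ for $j\ge i$, replacing piece $i$ by another with sum $W_i'$ changes $\Psi$ by at most
$$C\theta+C\theta\sum_{j>i}\min\Big(1,\frac{|W_i-W_i'|}{\beta_j}\Big)\le C\theta\log\Big(e+\frac{|W_i-W_i'|}{\beta_i}\Big).$$
Reveal the pieces one at a time. The martingale differences $d_i$ of $\Psi$ then satisfy $|d_i|\le C\theta\log(e+|W_i|/\beta_i)$. For small $\theta$, the conditional mean of $e^{2d_i}$ is therefore at most $1+C\theta^2$. With Jensen's inequality, this gives
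$$E_0e^{2\Psi}/(E_0e^\Psi)^2\le e^{C\theta^2J}.\tag{6.3}$$
Every conditional law is thus within $C\theta\sqrt J$ of $P_0$, which proves the first bound.

By (6.3) and the Cauchy–Schwarz inequality, the current $J$-block ends before $g/2$, except with conditional probability $Ce^{-cg2^{-J}}$. The marks after its end are independent with their original law. Starting from two pasts, we can then use the same marks after $g/2$, and the same signs after the next mark that is at least $J$. This coupling succeeds before $g$, except with probability $Ce^{-cg2^{-J}}$. ∎

### 6.2 The time series

For all sufficiently large $i$, put
$$n_i=2^{2^i},\qquad k_i=\lfloor n_i^Q\rfloor,\qquad r_i=k_i/n_i,\qquad J_i=\lfloor\tfrac12\log_2k_i\rfloor,\qquad \theta_i=100(\log J_i)/J_i.$$
Take independent sign processes with parameters $(J_i,\theta_i)$, and independent uniform variables $U_t$ on $(0,1)$.

Say that time $t$ has *type $i$* if $r_i/4<U_t\le r_i/2$ and $U_{t-1}>1/2$. The types are mutually exclusive. Number the times of type $i$ in increasing order, giving number 1 to the first positive one.

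Let $|X_t|$ be the half-normal quantile of $U_t$. If $t$ is the time of type $i$ with number $l$, give $X_{t+1}$ the $l$-th sign of process $i$. If $t$ has no type, give $X_{t+1}$ a fresh fair sign. The series is stationary, because the sign processes are stationary and independent of $(U_t)$.

*Conditions (ii)–(v).* Two consecutive times cannot both have a type. Hence $X_0$ and $X_1$ are independent $N(0,1)$. This gives (ii), and (iii) for every $s$, so (v) holds too. Condition (iv) holds because the $|X_t|$ are independent with a bounded density.

*Condition (i).* Let $g_i$ be the number of times of type $i$ in $[1,q-2]$. Condition on all the $U_t$ and on the signs with nonpositive numbers. By Lemma 6.1, replacing the signs of process $i$ beyond number $g_i$ by an independent stationary copy costs at most $C\min\{\theta_i\sqrt{J_i},\exp(-cg_i2^{-J_i})\}$. After these replacements, $(X_t)_{t\ge q}$ is independent of the past up to time 0.

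Counting only even times shows that $g_i$ dominates a binomial variable with parameters $\lfloor(q-2)/2\rfloor$ and $r_i/8$, independent of the past. Since $r_i2^{-J_i}\ge1/n_i$, we obtain
$$\varphi(q)\le C\sum_i\min\{i2^{-i/2},\ e^{-cq/n_i}\}\to0.$$

*The estimate at zero.* Take $n=n_i$, and drop the index $i$ from $k$ and $J$. W.h.p., the number $g$ of times of type $i$ in $[1,n]$ is at least $k/9$, and all of them are among the $k$ nearest neighbors of 0. With $\mu=E|X_0|$, we then have
$$k\,m_n(0)=\mu S+\sum_{\substack{1\le t\le n\\ t\text{ of type }i}}\operatorname{sign}(X_{t+1})(|X_{t+1}|-\mu)+S'.$$
Here $S$ is the sum of the first $g$ signs of process $i$, and $S'$ does not involve that process. The middle term is a martingale with variance $O(k)$.

Let $M=\lfloor k2^{-J}/20\rfloor$, which tends to infinity. W.h.p., the first $g$ signs contain $M$ complete $J$-blocks. Since $\kappa_J\le10$, the Paley–Zygmund inequality and the law of large numbers show that w.h.p. at least $M/20$ of these blocks have sums of modulus at least $\beta_J/2$.

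Condition on everything except the global signs of those blocks, which are independent and fair. The inequality of Erdős (1945) states that if $|a_1|,\dots,|a_j|\ge a$, then $\sum\pm a_l$ lies in a given open interval of length $2a$ with probability at most $j^{-1/2}$. It gives
$$P\big(|\mu S+S'|\le2\sqrt k\log n\big)\le\frac C{\sqrt M}\Big(1+\frac{\sqrt k\log n}{\beta_J}\Big)+o(1).$$
By (6.2), $\beta_J^2\ge2^JJ^3$. Since $J\asymp\log n$, the right side tends to zero. The middle term is $O_P(\sqrt k)$, so the proposition follows. ∎

## References

Belloni, A., Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint.

Bjerve, S., Doksum, K. A., Yandell, B. S. (1985). Uniform confidence bounds for regression based on a simple moving average. *Scand. J. Statist.* 12.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. *Probab. Surveys* 2.

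Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*. Kendrick Press.

Cattaneo, M. D., Masini, R. P., Underwood, W. G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.

Chang, J., Chen, X., Wu, M. (2021). Central limit theorems for high dimensional dependent data. arXiv:2104.12929.

Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Chetverikov, D., Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.* 86.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.

Gao, Y., Hou, Y., Lin, Z. (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

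Guégan, D., Rakotomarolahy, P. (2010). Alternative methods for forecasting GDP.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* 20.

Li, J., Liao, Z. (2020). Uniform nonparametric inference for time series. *J. Econometrics* 219.

Liu, W., Wu, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* 38.

Luo, T., Zhou, Z. (2026). Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.

Mack, Y. P. (1981). Local properties of k-NN regression estimates. *SIAM J. Algebraic Discrete Methods* 2.

Masry, E., Fan, J. (1997). Local polynomial estimation of regression functions for mixing processes. *Scand. J. Statist.* 24.

Peligrad, M. (1985). An invariance principle for φ-mixing sequences. *Ann. Probab.* 13.

Peligrad, M., Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33.

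Portier, F. (2021). Nearest neighbor process: weak convergence and non-asymptotic bound. arXiv:2110.15083.

Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Ann. Statist.* 12.

Yakowitz, S. (1987). Nearest-neighbour methods for time series analysis. *J. Time Ser. Anal.* 8.

Yoshihara, K. (1988). Asymptotic normality of nearest neighbor regression function estimates based on some dependent observations. *Yokohama Math. J.* 36.

Zhang, D., Wu, W. B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.* 45.

Zhao, Z., Wu, W. B. (2008). Confidence bands in nonparametric time series regression. *Ann. Statist.* 36.
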